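# Charging Games with Joule Losses Are PLS-Complete with Two Charging Durations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the complexity of finding a pure Nash equilibrium in the atomic charging game of Beaude, Lasaulce and Hennebel. Each electric vehicle (EV) picks the starting time of one uninterrupted charge and pays, in every slot it uses, a common function $f$ of the transformer load. A dichotomy is proved for every fixed strictly increasing polynomial $f$ with rational coefficients. An equilibrium can be found in polynomial time if $f$ is affine or if all EV have the same charging duration. Otherwise, and in particular for Joule losses, the problem is PLS-complete already with two durations, in any fixed rational ratio other than one. When the number of durations is unrestricted, it remains PLS-complete even if all EV share one time window. In both hard cases, there are games of size polynomial in $n$ and initial profiles from which every improvement path needs $\Omega(3^n)$ steps to reach an equilibrium. The lower bounds concern exact equilibria, with unbounded horizon and durations and with loads written in binary.

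*Keywords: Charging games, electric vehicles, potential games, Nash equilibrium, best-response dynamics, PLS-completeness.*

## I. Introduction

Residential charging of electric vehicles (EV) is a heavy load for a distribution transformer, and its timing is decided by the vehicle owners. Beaude, Lasaulce and Hennebel [1] modeled this situation as a game in which each EV places one uninterrupted charge inside its time window and pays the resulting grid cost, for example Joule losses. They showed that the game has a potential, and hence a pure Nash equilibrium. Later work [2], [3] turned sequential best responses into a distributed charging algorithm and proved convergence by a potential argument. Such an argument gives finiteness only. Efficiency guarantees for equilibria, such as those of [1] or, for continuously adjustable power, those of [4], [5], are useful only if an equilibrium can be reached. This paper asks when it can.

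The answer has three parts. First, for polynomial grid costs, the border between easy and hard is located exactly in terms of the degree of the cost and the number of charging durations. With Joule losses, one duration is easy, while two durations make the problem complete for the class PLS of local search problems [6]. Second, individual time windows are not needed for hardness when many durations are allowed. Third, slow convergence holds without any complexity assumption: from some profiles, no order of updates and no choice of improving moves reaches an equilibrium in polynomially many steps.

The charging game is a congestion game [7] whose strategies are intervals. PLS-completeness is known for general and asymmetric network congestion games [8], even with linear delays [9], and for asymmetric totally unimodular games [10]. Those reductions give each resource its own delay function and connect players to resources freely. Here the resources lie on a line, all of them have the same cost function, and an EV may use *every* translate of its interval within its window. These restrictions change the answer, since linear costs become easy. Scheduling with two job lengths is known to be NP-hard [11], but that result concerns global feasibility and does not apply to equilibria. To our knowledge, no hardness result was known for equilibria of the charging game.

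The proof uses a periodic exogenous load to turn the time axis into a graph, on which each EV moves a token. Local Max-Cut [12] is then drawn on a ladder, with its edges stretched into long chains. Stretching creates false local optima, which a circuit of very small weight removes. Circuits with rapidly decreasing weights come from [12], and their use to break ties from [13]. The exponential bound starts from the graphs of Michel and Scott [14]. The two tractable cases adapt known methods: aggregation into a linear program [8], [10], [15], and replacement of costs by ranks [9], [16].

Sec. II recalls the model and Sec. III states the results. Sec. IV introduces the token game and derives the lower bounds from a construction given in the Appendix.

*Notations:* bold symbols are vectors, and $|Z|$ is the length of a real interval $Z$.

## II. System model

The model is that of [1]. There are $T$ time slots and $I$ vehicles. EV $i$ has an arrival time $a_i$, a departure time $d_i$ and a charging duration $C_i$, all in $\{1,\dots,T\}$. It chooses a starting time in the nonempty set
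$$\mathcal S_i=\{a_i,\dots,d_i-C_i\}$$
and draws the power $P$ in the $C_i$ consecutive slots beginning there. For a profile $\mathbf s=(s_1,\dots,s_I)$, let $n_t(\mathbf s)$ be the number of EV charging in slot $t$. The transformer load and the cost of EV $i$ are
$$L_t(\mathbf s)=L^{\rm exo}_t+Pn_t(\mathbf s),\qquad c_i(\mathbf s)=\sum_{t=s_i}^{s_i+C_i-1}f(L_t(\mathbf s)). \tag{1}$$
In [1], $c_i$ is also composed with a strictly increasing pricing function. This changes no preference and is omitted. The game has a *common window* if $a_i=1$ and $d_i=T$ for all $i$.

**Assumption 1.** $f$ is strictly increasing on $[0,\infty)$.

**Assumption 2.** $f$ is continuously differentiable, and there is $y_0>0$ with the following property. Given rationals $y\ge y_0$ and $\varepsilon>0$ in binary, one can compute in polynomial time rationals $\omega\ge\delta>0$ such that $|f'-y|\le\varepsilon$ on $[\omega-\delta,\omega+\delta]$.

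Ass. 2 says that every large slope is attained at a load which can be located. By bisection, it holds for every polynomial of degree at least two with rational coefficients that satisfies Ass. 1, including the Joule cost $f(L)=L^2$. It also holds for ageing-type costs $e^{aL}$ and $e^{aL^2}$ with rational $a>0$.

## III. Equilibrium computation: formulation and main results

### A. Problem description

The function $f$ is fixed. An instance lists the triples $(a_i,d_i,C_i)$ and the rationals $P>0$ and $L^{\rm exo}_1,\dots,L^{\rm exo}_T\ge0$, in binary. The task is to output any pure Nash equilibrium.

An *improvement path* is a sequence of profiles in which, at each step, one EV changes its starting time and strictly lowers its cost. Each step lowers the potential
$$\Phi(\mathbf s)=\sum_{t=1}^T\sum_{k=1}^{n_t(\mathbf s)}f(L^{\rm exo}_t+Pk) \tag{2}$$
by the same amount [1], [7]. The task therefore belongs to PLS when $f$ is a polynomial with rational coefficients. It is *PLS-hard* if every problem in PLS reduces to it in polynomial time.

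### B. Equilibrium analysis

The first three propositions are the main contribution. They are proved in Sec. IV.

**Proposition 1** *(Two durations).* Let $f$ satisfy Ass. 1–2 and fix integers $1\le p<q$. Finding an equilibrium is PLS-hard for games in which all durations belong to $\{pR,qR\}$, where the integer $R$ depends on the instance.

**Proposition 2** *(Common window).* Let $f$ satisfy Ass. 1–2. Finding an equilibrium is PLS-hard for games with a common window and unrestricted durations.

**Proposition 3** *(All improvement paths can be long).* Let $f$ satisfy Ass. 1–2. Each of the two classes above contains, for every $n$, a game of size polynomial in $n$ with a profile from which every improvement path to an equilibrium has length $\Omega(3^n)$.

The next two propositions show that both unequal durations and a nonlinear cost are needed for hardness.

**Proposition 4** *(One duration).* Let $f$ satisfy Ass. 1 and have rational values, computable in polynomial time, at rational points. If all EV have the same duration $C$, an equilibrium can be found in polynomial time, whatever the windows.

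*Proof.* Let $X_t$ count the EV starting at or before $t$, so that $X_t=0$ for $t\le0$, $X_T=I$ and $n_t=X_t-X_{t-C}$. The sets $\mathcal S_i$ are intervals. By Hall's theorem, an integer vector $\mathbf X$ with these boundary values comes from a profile if and only if
$$X_{t'}-X_{t-1}\ge\#\{i:\mathcal S_i\subseteq[t,t']\}\qquad(1\le t\le t'\le T).$$
Add the constraints $X_t-X_{t-C}=\sum_{k=1}^I\lambda_{t,k}$ and $0\le\lambda_{t,k}\le1$, and minimize $\sum_{t,k}f(L^{\rm exo}_t+Pk)\lambda_{t,k}$. Since $f$ is increasing, the minimum for a fixed integer $\mathbf X$ equals (2).

Each row has at most one $+1$ and one $-1$ on the variables $X_t$, and the columns of the $\lambda_{t,k}$ are signed unit vectors. The matrix is thus totally unimodular, and an optimal vertex is integral. A bipartite matching turns it into a profile minimizing $\Phi$, which is an equilibrium. ∎

**Proposition 5** *(Affine cost).* If $f$ is affine and strictly increasing, every improvement path has at most $3I^2T^3$ steps, whatever the windows and durations.

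*Proof.* Up to an increasing affine map, $c_i$ equals $\beta_i(s_i)+o_i(\mathbf s)$. Here $\beta_i$ is the sum of $L^{\rm exo}_t/P$ over the chosen slots, and $o_i\in\{0,\dots,IT\}$ is the total overlap with the other EV.

Modify the at most $T$ values of $\beta_i$ as follows. Shift the smallest integer part to $0$. Shorten to $IT+1$ every longer gap between consecutive integer parts. Replace the distinct fractional parts, in increasing order, by $0,1/T,2/T,\dots$ The sign of $\beta_i(s)-\beta_i(s')+k$ is unchanged for every integer $k$ with $|k|\le IT$, so the improvement paths are unchanged.

The new game has the exact potential $\sum_i\beta_i+\frac12\sum_io_i$. Its values are multiples of $1/T$ in $[0,3I^2T^2]$. ∎

Prop. 1, 4 and 5 together give the classification.

**Theorem** *(Dichotomy).* Let $f$ be a polynomial with rational coefficients satisfying Ass. 1, and let $\nu\ge1$. For games with at most $\nu$ distinct charging durations, a pure Nash equilibrium can be found in polynomial time if $\nu=1$ or $\deg f=1$. In all other cases the problem is PLS-complete.

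The hard instances use exogenous loads that are exponentially large relative to $P$. For Joule losses, numbers with many digits are unavoidable. Indeed, if $P=1$ and the exogenous loads are integers at most $B$, then (2) is an integer at most $TI(B+I)^2$, which bounds the length of every improvement path.

## IV. The token game

### A. Description of the token game

There is a finite set of *sites* and a finite set of *tokens*. Token $v$ has:

- an *edge* $e_v$, which is a pair of distinct sites, one of them called positive;
- a *band* $Z_v$, which is a closed interval of positive length with rational endpoints;
- a rational *field* $h_v$.

Each token sits on one site of its edge, and a *flip* moves it to the other. Put $\sigma_v=1$ if it sits on the positive site, and $\sigma_v=-1$ otherwise. For $\tau\in e_v$, put $y_{v,\tau}=1$ if it sits on $\tau$, and $y_{v,\tau}=-1$ otherwise. The *energy* is
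$$H=\sum_\tau\ \sum_{\substack{\{u,v\},\,u\ne v\\ \tau\in e_u\cap e_v}}|Z_u\cap Z_v|\,y_{u,\tau}y_{v,\tau}+\sum_vh_v\sigma_v. \tag{3}$$
A state is *stable* if no flip decreases $H$.

The *ladder* has an upper rail of sites $(k,0)$ and a lower rail of sites $(k,1)$, $k\ge0$. Its edges are the pairs $\{(k,r),(k+1,r)\}$ and the rungs $\{(k,0),(k,1)\}$. Two conditions on a token game will be used.

**(F)** All edges belong to the ladder. For every real $z$, the edges of the tokens with $z\in Z_v$ are pairwise distinct and form a forest.

**(B)** The edges of all tokens are pairwise distinct and form a bipartite graph. Every real $z$ is an endpoint of the bands of at most two tokens, and if there are two, their edges share a site.

### B. Equilibrium analysis of the token game

Consider a graph on $\{1,\dots,n\}$ with integer weights $J_{uv}$ of either sign. For $\mathbf x\in\{-1,1\}^n$, let
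$$E(\mathbf x)=\sum_{uv}J_{uv}x_ux_v,$$
and let $\mathbf x^u$ be $\mathbf x$ with $x_u$ negated. Local Max-Cut asks for a *locally optimal* $\mathbf x$, that is, one with $E(\mathbf x^u)\ge E(\mathbf x)$ for all $u$. It is PLS-complete [12]. The graph is *tie-free* if $E(\mathbf x^u)\neq E(\mathbf x)$ for all $\mathbf x$ and $u$.

**Proposition 6** *(Token games encode Local Max-Cut).* From such a graph one can build in polynomial time two token games with the same tokens and the same energy, one satisfying (F) and the other (B). The states of $n$ of the tokens form a vector $\mathbf x$, and the following hold.

(i) In every stable state, $\mathbf x$ is locally optimal.

(ii) If the graph is tie-free, every $\mathbf x$ extends to a state with this property: along any sequence of flips from that state which never increases $H$, each change of $\mathbf x$ strictly decreases $E$.

The proof is in the Appendix.

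### C. Charging games simulate token games

**Proposition 7** *(Simulation).* Let $f$ satisfy Ass. 1–2. From a token game satisfying (F), respectively (B), one can build in polynomial time a charging game in the class of Prop. 1, respectively Prop. 2. It has one EV per token. Each EV has two *marked* starting times, representing the two sites of its token, and the following hold.

(a) Whatever the other EV do, each unmarked starting time costs strictly more than both marked ones.

(b) If two marked profiles differ in one EV and have different energies, that EV strictly prefers the one with lower energy.

*Proof.* **Step 1: the time axis.** Let $z_1<\dots<z_{R-1}$ be the band endpoints, and put $z_0=z_1-1$ and $z_R=z_{R-1}+1$. Let $w_\ell=z_\ell-z_{\ell-1}$ for $1\le\ell\le R$, and extend $w$ with period $R$.

The sites will be labeled in Step 3 by distinct integers in $[0,\tau_{\max}]$. Put $T=(\tau_{\max}+1)R$. Slot $\tau R+\ell$ represents the interval $[z_{\ell-1},z_\ell]$ at site $\tau$.

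A token $v$ with sites $\tau<\tau'$ and band $[z_\alpha,z_\beta]$ becomes an EV with duration $C_v=(\tau'-\tau)R$ and marked starting times
$$s_v^-=\tau R+\alpha+1,\qquad s_v^+=\tau R+\beta+1.$$
Both choices cover the slots $\tau R+\beta+1,\dots,\tau'R+\alpha$, called the *core* of $v$. Outside the core, $s_v^-$ covers exactly the slots representing $Z_v$ at $\tau$, and $s_v^+$ covers exactly those representing $Z_v$ at $\tau'$.

**Step 2: auxiliary costs.** For a function $\Gamma:\{0,\dots,T\}\to\mathbb Q$ to be chosen, define
$$D_v(s)=\Gamma(s+C_v-1)-\Gamma(s-1),\qquad \hat c_v(\mathbf s)=D_v(s_v)+\sum_{t=s_v}^{s_v+C_v-1}w_tn_t(\mathbf s).$$
The last sum lies in $[0,K_0]$, where $K_0=I\sum_{t=1}^Tw_t$.

In a marked profile, the contribution of the core of $v$ to this sum does not depend on the choice of $v$. If $v$ sits on $\tau$, its other slots contribute $|Z_v|$, plus a constant due to the other cores, plus
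$$\sum_{u\ne v:\ \tau\in e_u}|Z_u\cap Z_v|\,\frac{1+y_{u,\tau}}2 .$$
The same holds at $\tau'$. Comparison with (3) shows that, when $v$ moves from $s_v^-$ to $s_v^+$,
$$\Delta\hat c_v=\tfrac14\Delta H+D_v(s_v^+)-D_v(s_v^-)-b_v,$$
where $b_v$ is a computable constant, independent of the profile and of $\Gamma$.

Put $K=K_0+1+\max_v|b_v|$. We will choose $\Gamma$ so that
$$D_v(s_v^+)=D_v(s_v^-)+b_v,\qquad D_v(s)\ge D_v(s_v^-)+K\ \text{ for unmarked }s\in\mathcal S_v. \tag{4}$$
Then $\Delta\hat c_v=\Delta H/4$ between marked profiles, and (a) holds for $\hat c$ with a margin of at least $1$.

**Step 3: choice of $\Gamma$.** Write $\Gamma_j(\tau)=\Gamma(\tau R+j)$ for $0\le j<R$, and put $\Gamma(T)=0$. The functions $\Gamma_j$ can be chosen independently, and for the token above
$$D_v(\tau R+j+1)=\Gamma_j(\tau')-\Gamma_j(\tau). \tag{5}$$

*Case (F).* Label the site $(k,r)$ by $kq+rp$. The labels are distinct, rungs give the duration $pR$, and rail edges give $qR$. Take $\mathcal S_v=\{s_v^-,\dots,s_v^+\}$.

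For each $j$, the edges of the tokens with $z_j\in Z_v$ form a forest, so the differences (5) can be prescribed freely on them. Prescribe $0$ if $j=\alpha$, $b_v$ if $j=\beta$, and $K$ if $\alpha<j<\beta$. This gives (4).

*Case (B).* Label the sites on one side of the bipartition by $1,\dots,S$ and those on the other side by $2S,3S,\dots$ A pair of sites from opposite sides is then determined by the difference of its labels. Let $\chi$ be $1$ on the first side, $-1$ on the second, and $0$ on all other integers. Give every EV the common window.

For each $j$, the edges of the tokens having $z_j$ as a band endpoint form a path with at most two edges, possibly empty. No other edge has both ends on this path, because the graph is simple and bipartite. On the path, choose values $\Gamma^0_j\in[-K,K]$ whose differences, taken as in (5), are $0$ if $j=\alpha$ and $b_v$ if $j=\beta$. Elsewhere put $\Gamma^0_j=-2K\chi$. Every other edge then has a difference of at least $K$.

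Set $\Gamma_j=\Gamma_j^0+10K\chi$. For the starting times in (5), $D_v$ equals $-20K$ at $s_v^-$, equals $-20K+b_v$ at $s_v^+$, and is at least $-19K$ otherwise. Any other starting time is $\tilde\tau R+j+1$ with $\tilde\tau\ne\tau$. By the choice of labels, $\chi(\tilde\tau+\tau'-\tau)-\chi(\tilde\tau)\ge-1$, so $D_v\ge-14K$ there. This gives (4).

**Step 4: the exogenous load.** Put $\gamma_t=(\Gamma(t)-\Gamma(t-1))/w_t$. Then $\hat c_v$ is the sum of $w_t(\gamma_t+n_t)$ over the slots used by $v$. Let $G=I+\max_t|\gamma_t|$. A common denominator of the data in (3) gives a rational $\eta\in(0,1]$ such that $|\Delta H|/4\ge\eta$ whenever $\Delta H\neq0$. Choose a rational $\Lambda\ge1$ with $\Lambda w_\ell\ge y_0$ for all $\ell$.

Apply Ass. 2 with $y=\Lambda w_\ell$ and $\varepsilon=\eta/(3TG)$ to obtain $\omega_\ell$ and $\delta_\ell$. Extend $\omega$ with period $R$, and set
$$P=\frac{\min_\ell\delta_\ell}{G},\qquad L_t^{\rm exo}=\omega_t+P\gamma_t\ge0 .$$
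By the mean value theorem, in every profile,
$$\big|f(L_t)-f(\omega_t)-P\Lambda w_t(\gamma_t+n_t)\big|\le\frac{P\eta}{3T}.$$
Since $R$ divides $C_v$, the sum of $f(\omega_t)$ over the slots of $v$ does not depend on its starting time. Hence $c_v$ equals a constant plus $P\Lambda\hat c_v$, with an error of at most $P\Lambda\eta/3$. Every difference of size at least $\eta$ in $\hat c_v$ therefore keeps its sign in $c_v$, which proves (a) and (b).

The horizon $T$ and the binary lengths of all the numbers are polynomial. ∎

*Proof of Prop. 1 and 2.* Apply Prop. 6 and then Prop. 7. An equilibrium of the charging game is marked by (a), and stable by (b). By Prop. 6(i), it gives a locally optimal cut. ∎

*Proof of Prop. 3.* Michel and Scott [14, Thm. 2.1] give a graph with $8n+4$ vertices and integer weights of absolute value at most $2\cdot8^{n+1}$, together with an initial cut. The only improving sequence from that cut to a local optimum has length $\Omega(3^n)$.

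This graph is tie-free. In the construction of [14, Sec. 2], the absolute weights at the vertex $v_{0,8}$ are $7,1,1,1$. At every other vertex, the incident weights divided by their greatest common divisor have an odd sum. In neither case can a signed sum vanish.

Apply Prop. 6 and 7, and start from the state given by Prop. 6(ii). An improvement path stays marked by (a), and never increases $H$ by (b). Its changes of $\mathbf x$ thus form an improving sequence of the graph. If the path ends at an equilibrium, that sequence ends at a local optimum, so it has length $\Omega(3^n)$. ∎

## V. Conclusion

The potential of the charging game guarantees that selfish updates stop, but not that they stop in reasonable time. For polynomial costs, equilibrium computation is polynomial with an affine cost or a single duration, and PLS-complete as soon as a nonlinear cost is combined with two durations. An operator who needs a polynomial convergence guarantee for all heterogeneous fleets and all exogenous loads must therefore choose an affine tariff among the polynomial ones.

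The lower bounds are worst-case statements about exact equilibria, and they do not rule out fast convergence on typical data. They also leave open the case where durations are bounded by a constant, and the case where the numbers of durations and of windows are both bounded.

## Appendix: Proof of Proposition 6

There are three kinds of tokens. *Pillars* carry the variables and the gates of a circuit. *Chains* transmit the weights of the graph between pillars. *Wires* carry weak signals in one direction. The game is first built on the ladder.

### A. Pillars

Define $\theta_u(\mathbf x)=-x_u$ if $E(\mathbf x^u)<E(\mathbf x)$, and $\theta_u(\mathbf x)=x_u$ otherwise. Take a polynomial-size circuit computing all the $\theta_u$, with $1$ standing for true, in which every gate is the AND of two possibly negated earlier nodes. By adding copies, give each $\theta_u$ two output gates of its own, called *left* and *right*. Number the inputs $1,\dots,n$ and the gates $n+1,\dots,N$ in topological order.

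Each node is a token, called a pillar. To place the pillars, list the left outputs first, then the inputs $1,\dots,n$, then the other gates. The $k$-th pillar of this list gets the edge $\{(3k,0),(3k+1,0)\}$, with positive site $(3k+1,0)$. The state of pillar $u\le n$ is $x_u$. The bands of the pillars are fixed at the end of the next subsection.

### B. Chains

Put $M=3n+\sum_{uv}|J_{uv}|$. For each edge $uv$ of the graph, with $u<v$, create two *twin* chains. One has sign $\kappa=1$ and weight $W=M+J_{uv}$. The other has sign $\kappa=-1$ and weight $W=M$.

A chain follows a path $\tau_0,\dots,\tau_m$ of the ladder. The path starts at the positive site of $u$, goes down the rung, and runs right along the lower rail. It then goes up to the positive site of $v$ if $\kappa=1$, and to the other site of $v$ if $\kappa=-1$. Thus $4\le m\le3n\le W$.

Token $i$ of the chain has the edge $\{\tau_{i-1},\tau_i\}$, the positive site $\tau_i$ and the state $\xi_i$. Give the chains pairwise disjoint *zones* $[o,o+m+W]$, with $o$ an integer, inside an interval $[0,Q]$ with $Q$ an integer. The bands of a chain are
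$$
\begin{aligned}
Z_1&=[o+1,\ o+1+W],\\
Z_i&=[o+i-1,\ o+i+W]\qquad(2\le i\le m-1),\\
Z_m&=[o+m-1,\ o+m-1+W].
\end{aligned}
$$
They satisfy $|Z_1|=|Z_m|=|Z_i\cap Z_{i+1}|=W$.

Pillar $j$ gets the band $[j-N-1,\ Q+N+1-j]$. These bands shrink strictly as $j$ grows, and all contain $[-1,Q+1]$.

With $\xi_0=x_u$ and $\xi_{m+1}=-\kappa x_v$, a chain and its two pillars contribute to (3) the amount
$$-W\sum_{i=0}^m\xi_i\xi_{i+1}. \tag{6}$$
Call an index $i$ with $\xi_i\ne\xi_{i+1}$ a *wall*. Up to a constant, (6) is $2W$ times the number of walls. That number is odd exactly when $\kappa x_ux_v=1$, in which case the chain is *frustrated*. Exactly one of two twins is frustrated. A wall at $i=0$ is *next to* $u$, and a wall at $i=m$ is next to $v$.

### C. Wires

A wire leads from a source pillar to a target token. It reaches the target at a given site and at a given *level* $z$, which is an endpoint of the target's band. The wires are listed below. The last four rows apply to each chain, with $u$ its smaller vertex.

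| Target | Site | Level | Source |
|---|---|---|---|
| gate $j$ (two wires) | its positive site | one at each end of its band | its two inputs |
| $\xi_i$, $3\le i\le m-1$ | $\tau_i$ | $o+i-1$ | right output of $\theta_u$ |
| $\xi_2$ | $\tau_1$ | $o+2+W$ | left output of $\theta_u$ |
| $\xi_1$ | $\tau_1$ | $o+1$ | left output of $\theta_u$ |
| $\xi_m$ | $\tau_{m-1}$ | $o+m-1+W$ | right output of $\theta_u$ |

All the levels are distinct integers.

A wire starts at one of the two sites of its source, chosen below. It goes down the rung and runs along the lower rail to the column of its target site. If the target is a gate, it then goes up the rung. Each edge of this path carries one token, whose positive site is the one nearer the target.

Order the wires by the rows of the table, taking the gates in increasing order in the first row. Number all wire tokens $k=1,2,\dots$, wire after wire and from source to target. Put $r_k=10^{-k}$. Token $k$ has the state $\zeta_k$. Its band is $[z-r_k,z+2r_k]$ if $z$ is the upper end of the target's band, and $[z-2r_k,z+r_k]$ if $z$ is the lower end.

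The bands along a wire are nested, and all lie inside the band of the source. Token $k$ therefore interacts with its predecessor through the term
$$-3r_k\,\zeta_k\,\zeta_k^-. \tag{7}$$
Here $\zeta_k^-=\zeta_{k-1}$, except for the first token of a wire, where $\zeta_k^-=y_{j,\tau}$ for the source $j$ and the starting site $\tau$.

The last token $k$ interacts with the target $v$, at the target site $\tau$, through
$$r_k\,\zeta_k\,y_{v,\tau}. \tag{8}$$
A wire into $\xi_1$ also has a term of the form (8) with $\xi_2$, and a wire into $\xi_m$ has one with $\xi_{m-1}$.

The *signal* $\lambda$ of a wire is the state of its source, negated if the wire is a negated input of a gate. Changing the starting site changes the sign of the first $\zeta^-_k$. Choose that site so that, when $\zeta_k=\zeta_k^-$ along the whole wire, the term (8) of the target equals $-r_k\lambda\sigma_v$.

Finally, let $r>r'$ be the values $r_k$ of the last tokens of the two wires into gate $j$, and put $h_j=r$. All other fields are zero. The construction takes polynomial time.

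### D. The interactions and conditions (F) and (B)

The terms (6)–(8) are the only interactions, for the following reasons.

- Different pillars share no site.
- Different chains have disjoint bands, and so do different wires.
- The bands of a wire into a gate miss all zones.
- The bands of a wire into a chain lie in the zone of that chain.
- A wire from a left output meets the path of its chain only at $\tau_1$, and a wire into $\xi_m$ meets it only at $\tau_{m-1}$.
- A wire into $\xi_i$, $3\le i\le m-1$, visits $\tau_{m-1},\dots,\tau_i$. Apart from $\xi_i$, the tokens of the chain at these sites have index larger than $i$. Their bands lie in $[o+i,\infty)$ and miss those of the wire.

To check (F), fix a real $z$. The tokens whose bands contain $z$ are pillars, tokens of at most one chain, and tokens of at most one wire. The pillar edges are disjoint. A chain joins two different pillars through the lower rail, so it creates no cycle. A wire into a gate does the same, and no chain is present at such a $z$. A wire into a chain starts at an output gate, where no chain ends, and it meets the chain tokens present at $z$ only at its target site. Hence there is no cycle and no repeated edge.

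For (B), give each chain and each wire private copies of the interior sites of its path. A wire into a chain now ends at that chain's copy of the target site. The terms (6)–(8) are preserved and none is added, so $H$ is unchanged. Every path has at least two edges, so the edges become pairwise distinct. The two-coloring of the ladder passes to the copies. The only band endpoints shared by two tokens are the lower ends of $Z_1,Z_2$ and the upper ends of $Z_{m-1},Z_m$ within a chain. In both cases the two edges share a site.

### E. Stable states

Consider a stable state. If the terms of $H$ containing a token $v$ sum to $-\sigma_vA$ with $A\neq0$, then $\sigma_v$ is the sign of $A$.

*Wires copy their sources.* For wire token $k$, $A=3r_k\zeta_k^-+\rho$. The remainder $\rho$ comes from one successor or from at most two terms (8), so $|\rho|\le2r_k$. Thus $\zeta_k=\zeta_k^-$.

*Gates are correct.* For a gate with input signals $\lambda,\lambda'$,
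$$A=r\lambda+r'\lambda'-r+\rho,$$
where $\rho$ comes from the outgoing wires. These come later in the numbering, so $|\rho|\le r'/3$. Hence $A>0$ if $\lambda=\lambda'=1$, and $A<0$ otherwise. By induction, both outputs for $u$ equal $\theta_u(\mathbf x)$.

*Chains follow the circuit.* For token $i$ of a chain with smaller vertex $u$,
$$A=W(\xi_{i-1}+\xi_{i+1})+r\,\theta_u(\mathbf x)+\rho,$$
where $r$ belongs to the last token of its own wire. The remainder $\rho$ occurs only for $i\in\{2,m-1\}$ and comes from a later wire, so $|\rho|\le r/10$. Thus $\xi_i=\theta_u(\mathbf x)$ whenever one of its two neighbors has this value. In a frustrated chain $\xi_0\ne\xi_{m+1}$, so one end has this value. It follows that
$$\xi_1=\dots=\xi_m=\theta_u(\mathbf x). \tag{9}$$

Suppose now that $\mathbf x$ is not locally optimal, and let $u$ be the smallest vertex with $E(\mathbf x^u)<E(\mathbf x)$. Take a frustrated chain between $u$ and a neighbor $v$.

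- If $v>u$, then (9) gives $\xi_1=-x_u\ne\xi_0$.
- If $v<u$, then $\theta_v(\mathbf x)=x_v$ by minimality of $u$, and (9) gives $\xi_m=\xi_0\neq\xi_{m+1}$.

In both cases there is a wall next to $u$.

Flipping pillar $u$ therefore changes (6) by $-2W$ for each frustrated chain at $u$, and by at most $2W$ for each other chain at $u$. The total is at most
$$-2\sum_{\text{chains at }u}\kappa Wx_ux_v=-2\sum_vJ_{uv}x_ux_v=E(\mathbf x^u)-E(\mathbf x)\le-2 .$$
The wire terms change by at most $2\sum_k3r_k\le2/3$. So $H$ decreases, which contradicts stability. This proves (i).

### F. Sequences of flips

Call a state *regular* if each frustrated chain has exactly one wall and the other chains have none. Every $\mathbf x$ extends to a regular state. Consider a flip from a regular state that does not increase $H$.

Flipping a gate or a wire token changes no wall. Flipping a chain token either moves a wall or creates two. The latter raises (6) by $4W$, while the wire terms change by less than $1$, so it is excluded.

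It remains to consider the flip of a pillar $u\le n$. Each pair of twins at $u$ has a single wall. If that wall is next to $u$, the flip transfers it to the other twin, and the energy of the pair changes by $-2J_{uv}x_ux_v$. Otherwise the flip adds a wall to both twins, and their energy changes by $4M+2J_{uv}$. If the second case occurred for some pair, then
$$\Delta H\ge4M-2\sum_v|J_{uv}|-\tfrac23>0,$$
which is excluded. So the first case holds for every pair, the new state is regular, and
$$E(\mathbf x^u)-E(\mathbf x)\le\Delta H+\tfrac23\le\tfrac23 .$$
The left side is an even integer, and it is nonzero when the graph is tie-free. It is therefore negative. Induction along the sequence proves (ii). ∎
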